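\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}[section]

\title{Confidence Intervals for Factors under\\ Unrestricted Cross-Sectional Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

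\begin{document}
\maketitle

\begin{abstract}
The error of an estimated factor is a weighted average of the idiosyncratic components, and this average is missing from the residuals. Existing confidence intervals recover its variance from sparsity, or a similar restriction, of the idiosyncratic covariance matrix. We show that no such restriction is needed when the idiosyncratic component follows a sparse vector autoregression (VAR) satisfying an observability condition. The dynamics then provide two estimates of each factor with asymptotically independent errors, one driven by past and one by future innovations. Their midpoint gives intervals of the usual length $O(N^{-1/2})$ with asymptotically exact coverage for every well-conditioned innovation covariance. The dimension $N$ may far exceed the sample size $T$, the results extend to weak factors, and symmetric innovations need not obey a cross-sectional central limit theorem. We also prove matching lower bounds. For a VAR(1), the variance of principal components can be estimated if and only if $T/N\to\infty$. If instead $N/T\to\infty$, observability is necessary and the midpoint attains the shortest possible length, including the constant. For a full-rank VAR of higher order, the variance can be estimated whatever the ratio $N/T$.
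\end{abstract}

\section{Introduction}

An approximate factor model splits a large panel $x_t$ into a common component $\Lambda f_t$ and an idiosyncratic component $\xi_t$. Since Chamberlain and Rothschild (1983), the defining requirement on $\xi_t$ has been that its covariance matrix has bounded eigenvalues. This is the setting in which principal component analysis (PCA) estimates the factors. Reporting the accuracy of the estimates has required much more. Bai (2003) shows that their asymptotic variance is determined by $\Lambda\tp\var(\xi_t)\Lambda/N$. The same matrix enters forecast intervals (Bai and Ng, 2006) and the bias of factor-augmented regressions (Gon\c{c}alves and Perron, 2014). Its sample analogue is identically zero, because PCA residuals are orthogonal to the estimated loadings (Gon\c{c}alves and Perron, 2020).

For serially uncorrelated $\xi_t$, this is a failure of identification. Adding $\Lambda\Lambda\tp/N$ to $\var(\xi_t)$ moves each entry by $O(1/N)$, keeps the absolute row sums bounded, and changes the asymptotic variance by a fixed amount. In a Gaussian model it can be offset exactly by a small reduction in the variance of the factors.

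This paper shows that idiosyncratic dynamics remove the obstacle. We work in the model of Krampe and Margaritella (2021), where $\xi_t$ follows a sparse VAR. The idea is simplest for $\xi_t=A\xi_{t-1}+v_t$, in which case
\begin{equation}\label{eq:idea}
x_t-Ax_{t-1}=\Lambda f_t-A\Lambda f_{t-1}+v_t .
\end{equation}
If $(\Lambda,A\Lambda)$ has full column rank, a cross-sectional regression in \eqref{eq:idea} estimates both $f_t$ and $f_{t-1}$. Each $f_t$ is therefore measured twice, with an error $e^-$ depending on $v_t$ and an error $e^+$ depending on $v_{t+1}$. These errors are independent, whatever the cross-sectional law of $v_t$. In a wide panel neither of their variances can be estimated. However, the unobserved error $(e^-+e^+)/2$ of the midpoint has the same variance as the observed half-difference $(e^--e^+)/2$. Under symmetry it has the same distribution.

Our main results are as follows, stated here for strong factors.
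\begin{enumerate}
\item The construction is feasible for any lag order under an observability condition. It needs estimates of the VAR and of the loading space that are consistent, at no particular rate (Theorem~\ref{thm:rep}). It gives intervals of length $O(N^{-1/2})$ with asymptotically exact coverage, while the innovation covariance is restricted only through its extreme eigenvalues (Theorem~\ref{thm:ci}). The usual condition $\sqrt N/T\to0$ is not required.
\item The variance of PCA can be estimated, whatever the ratio $N/T$, for a full-rank VAR of order at least two. For an observable VAR(1) it can be estimated if and only if $T/N\to\infty$ (Theorems~\ref{thm:var} and~\ref{thm:imp}). In both cases the bias of factor-augmented regression can be removed when $\sqrt T/N$ has a positive finite limit (Corollary~\ref{cor:far}).
\item We find the shortest length of a valid interval, including the constant (Theorem~\ref{thm:opt}). For a VAR(1) with $N/T\to\infty$ it is attained by the midpoint, and no valid interval of length $O(N^{-1/2})$ exists without observability. In the two cases where the variance is estimable, it equals the length available when all parameters are known.
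\end{enumerate}

To our knowledge, all earlier intervals restrict the pattern of cross-sectional correlation. Bai and Ng (2006) assume it away or rely on a small representative subset of the series. Kim (2022) uses a kernel in a distance between series. Gon\c{c}alves and Perron (2020) and Fresoli et al.\ (2024) threshold the residual covariance matrix. Zhang et al.\ (2026) obtain simultaneous intervals, which they calibrate by cross-sectional multipliers or by a regularized covariance estimate. The closest work is Krampe and Margaritella (2021, Remark~1 and Section~4.2), who propose to compute $\var(\xi_t)$ from the fitted VAR. This takes an estimate of $\var(v_t)$ as an input, for which they assume that this matrix or its inverse is sparse.

Several ingredients are classical. Assessing an average of two measurements by their difference goes back to Rulon (1939), and separating error variances by means of several instruments to Grubbs (1948). Griliches and Hausman (1986) use dynamics to identify measurement error. Our observability condition is that of Hautus (1969) for a VAR(1), and is related to the zero-free transfer functions of Anderson and Deistler (2008). Learning weights on a separate block of data is an idea of Fan and Liao (2022). The lower bounds use the extremal solutions of a linear matrix inequality (Willems, 1971; Faurre, 1976) and their link with two-filter smoothing (Fraser and Potter, 1969; Badawi et al., 1979). Kong et al.\ (2022) give a related non-identifiability result for noise covariances in fixed-dimensional systems with unknown inputs. We prove the facts from systems theory that we need.

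Section~\ref{sec:model} presents the model. Section~\ref{sec:est} constructs the repeated estimates, and Section~\ref{sec:app} applies them to confidence intervals, variance estimation and factor-augmented regression. Section~\ref{sec:low} contains the lower bounds and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\medskip
We use the following notation. The Euclidean and spectral norms are both written $\|\cdot\|$, the largest absolute entry is $\|\cdot\|_{\max}$, and $\sigma_{\min}$ is the smallest singular value. The positive semidefinite order is $\preceq$, the lag operator is $L$, and $z$ is the $1-\alpha/2$ quantile of $N(0,1)$ for a fixed $\alpha\in(0,1)$. Constants $C$ do not depend on $N$ or $T$ and may change from line to line.

\section{The Model}\label{sec:model}

We observe $x_1,\dots,x_T\in\R^N$ with
\[
x_t=\chi_t+\xi_t,\qquad \chi_t=\Lambda f_t,\qquad
\xi_t=\sum_{j=1}^pA_j\xi_{t-j}+v_t=\sum_{j\ge0}B_jv_{t-j}.
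\]
The number of factors $r$ and the order $p$ are fixed and known. Everything else may depend on $T$, and $N,T\to\infty$. The results hold along every sequence of models that satisfies the assumptions with fixed constants $M\ge1$ and $\rho\in(0,1)$. They are uniform in this sense.

Write $\cA(L)=I-\sum_jA_jL^j$, $\Sigma=\var(v_t)$ and $\Gamma(h)=\E\xi_t\xi_{t-h}\tp$, and put $A=A_1$ when $p=1$. Let $U\in\R^{N\times r}$ be an orthonormal basis of the column space of $\Lambda$, and set
\[
Q=I-UU\tp,\qquad \zeta_t=U\tp\xi_t,\qquad S=\var(\zeta_t),\qquad \mu=\sigma_{\min}(\Lambda)^2 .
\]
The matrix $S$ is Bai's matrix $\Lambda\tp\Gamma(0)\Lambda/N$ in orthonormal coordinates. Strong factors correspond to $\mu\asymp\|\Lambda\|^2\asymp N$.

The sample consists of a training block $\{1,\dots,T_0\}$, a gap of length $\ell$, and an inference block $\cT=\{T_0+\ell+1,\dots,T\}$ with $n$ dates. We assume $n\to\infty$ and $\ell/\log N\to\infty$. The training block may be a vanishing fraction of the sample, and Remark~\ref{rem:full} dispenses with it when $N=O(T)$.

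\begin{assumption}\label{a1}(\textit{Stability and moments})\\
The companion matrix $\mathfrak A$ of the VAR satisfies $\|\mathfrak A^j\|\le M\rho^j$ for all $j\geq0$. The $v_t$ are i.i.d.\ and centered, $\Sigma\succeq I/M$, and $\E\exp(w\tp v_t)\le\exp(M\|w\|^2/2)$ for all $w\in\R^N$.
\end{assumption}

\begin{assumption}\label{a2}(\textit{Factors and loadings})\\
The process $\{f_t\}$ is independent of $\{v_t\}$, $\sup_t\E\|f_t\|^2\le M$, and $\mu\to\infty$. With probability tending to one, the average of $f_tf_t\tp$ over each of the two blocks is $\succeq I/M$.
\end{assumption}

For Gaussian innovations, Assumption~\ref{a1} admits every $\Sigma$ with eigenvalues in $[1/M,M]$. This is what we mean by unrestricted cross-sectional correlation. In general $v_t$ need not be a linear transformation of independent variables, and the factors need not be stationary.

For $m\ge1$, let $G_m\in\R^{Nm\times r(m+p)}$ be the matrix of the linear map
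\[
(g_{-p},\dots,g_{m-1})\longmapsto\big(\cA(L)Ug_0,\dots,\cA(L)Ug_{m-1}\big),\qquad g_s\in\R^r .
\]

\begin{assumption}\label{a3}(\textit{Observability})\\
There is a fixed $m_0$ with $\sigma_{\min}(G_{m_0})\ge1/M$.
\end{assumption}

Assumption~\ref{a3} says that no nonzero solution of the noiseless idiosyncratic recursion stays in the loading space. For $p=1$, the matrix $G_r$ is injective exactly when the column space of $\Lambda$ contains no nonzero $A$-invariant subspace. Suppose that $r=p=1$ and $A=\operatorname{diag}(a_1,\dots,a_N)$. Then
\[
\det(G_1\tp G_1)=\sum_iU_i^2a_i^2-\Big(\sum_iU_i^2a_i\Big)^2,
\]
so it suffices that the series differ in idiosyncratic persistence. We say that the VAR has \emph{full rank} if $m_0=1$, that is, if $(U,A_1U,\dots,A_pU)$ is well conditioned. Under condition \eqref{eq:C} below, $\sigma_{\min}(G_m)$ is consistently estimated by its plug-in version, so the assumption can be checked.

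The last assumption is used only to estimate the VAR. It does not involve $\Sigma$.

\begin{assumption}\label{a4}(\textit{Sparsity})\\
Each row and column of each $A_j$ has at most $k\ge1$ nonzero entries, $\|\Lambda\|_{\max}\le M$, and $k^2\epsilon\to0$, where $\epsilon=\sqrt{\log (N)/T_0}+\sqrt{(1+N/T_0)/\mu}$.
\end{assumption}

With strong factors this reads $k^4(\log (N)/T_0+1/N)\to0$. With bounded $k$ it allows any factor strength $\mu\gg1+N/T_0$.

\section{Estimation}\label{sec:est}

The procedure has three steps. The first is the estimator of Krampe and Margaritella (2021), including their thresholding of the slope matrices. Fix a window length $m\ge m_0$. For any sequence $y_t$, write $\underline y_t=(y_t\tp,\dots,y_{t+m-1}\tp)\tp$.

\begin{enumerate}
\item On the training block, let $\hat U$ contain the first $r$ right singular vectors of the $T_0\times N$ data matrix. Regress each coordinate of $(I-\hat U\hat U\tp)x_t$ on $p$ lags of this vector, minimizing the mean squared error plus $\lambda$ times the $\ell_1$ norm. Set all coefficients of modulus at most $\tau$ to zero, which gives $\hat A_1,\dots,\hat A_p$. Choose a working covariance $\hat\Omega$, for instance the diagonal matrix of mean squared residuals of the fitted VAR.
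\item On $\cT$, regress $x_t$ on $\hat\theta_t=\hat U\tp x_t$ by least squares over time. Denote the fitted values by $\hat\chi_t$ and the residuals by $\hat\xi_t$. Put $\hat v_t=\hat\xi_t-\sum_j\hat A_j\hat\xi_{t-j}$.
\item Build $\hat G_m$ from $\hat U$ and the $\hat A_j$, and form the generalized least squares matrix
\[
\hat K=\big[\hat G_m\tp(I_m\otimes\hat\Omega^{-1})\hat G_m\big]^{-1}\hat G_m\tp(I_m\otimes\hat\Omega^{-1}).
\]
For $1-m\le h\le p$, let $\hat K_h$ consist of the $r$ rows of $\hat K$ that correspond to $g_{-h}$. The \emph{replicates} of the common component are
\[
\hat\chi_t^{[h]}=\hat\chi_t+\hat U\hat K_h\,\underline{\hat v}_{t+h}.
\]
\end{enumerate}

From Step 1 we need only that
\begin{equation}\label{eq:C}
\|\hat U\hat U\tp-UU\tp\|+\sum_{j=1}^p\|\hat A_j-A_j\|+\|\hat\Omega-\Omega\|=o_P(1)
\end{equation}
for some deterministic $\Omega$ with eigenvalues in $[1/M,M]$. The limit $\Omega$ need not equal $\Sigma$, and $\hat\Omega=\Omega$ may be fixed in advance. Any other training-block estimators that satisfy \eqref{eq:C} can be used.

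\begin{proposition}\label{prop:first}
Let Assumptions~\ref{a1}, \ref{a2} and~\ref{a4} hold. Choose the tuning parameters such that $\sqrt k\,\epsilon=o(\lambda)$, $\sqrt k\,\lambda=o(\tau)$ and $k\tau\to0$, which Assumption~\ref{a4} makes possible. Then Step 1 with the diagonal $\hat\Omega$ satisfies \eqref{eq:C} with $\Omega=\operatorname{diag}(\Sigma)$.
\end{proposition}

A \emph{weight} is a vector $w\in\R^N$ with $\|w\|=O_P(1)$ that is deterministic or a function of the training block. Our targets are the numbers $w\tp\chi_t$. The columns of $\hat U$ give $\hat U\tp\chi_t=Hf_t$, the factors up to a matrix $H=\hat U\tp\Lambda$ common to all dates. The singular values of $H$ are at least of order $\sqrt\mu$, so an error of order one in $Hf_t$ is an error of order $\mu^{-1/2}$ in $f_t$. The weight $N^{-1/2}(1,\dots,1)\tp$ gives, up to scale, the common component of the cross-sectional mean, which involves no rotation.

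Dates are always restricted to those $t\in\cT$ at which the expression at hand is defined, and $\En$ is the average over these dates. We write $a_t\simeq b_t$ if $a_t-b_t=o_P(1)$ along every deterministic sequence of dates and $\En\|a_t-b_t\|^2=o_P(1)$. Let $K$ and $K_h$ be defined as in Step 3, but from $G_m$ and $\Omega$.

\begin{theorem}\label{thm:rep}
Under Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:C}, we have for every weight $w$ and $1-m\le h\le p$
\[
w\tp(\hat\chi_t-\chi_t)\simeq w\tp U\zeta_t,\qquad
w\tp(\hat\chi_t^{[h]}-\chi_t)\simeq w\tp Ue_t^{[h]},\qquad\text{where } e_t^{[h]}=K_h\,\underline v_{t+h}.
\]
\end{theorem}

Step 3 thus exchanges the PCA error $\zeta_t$ for an error that depends only on the innovations in a chosen window. The order of the steps matters. Inserting $\hat A$ directly in \eqref{eq:idea} would multiply its estimation error by a common component of size at least $\sqrt\mu$. Step 2 removes the common component first, which is why no rate is needed in \eqref{eq:C}.

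\section{Applications}\label{sec:app}

\subsection{Confidence intervals for the factors}

The past replicate $\hat\chi_t^-=\hat\chi_t^{[1-m]}$ has the error $e_t^-=e_t^{[1-m]}$, a function of $v_{t-m+1},\dots,v_t$. The future replicate $\hat\chi_t^+=\hat\chi_t^{[1]}$ has the error $e_t^+=e_t^{[1]}$, a function of $v_{t+1},\dots,v_{t+m}$. Define
\[
\bar\chi_t=\tfrac12(\hat\chi_t^-+\hat\chi_t^+),\qquad
\Delta_t=\tfrac12w\tp(\hat\chi_t^--\hat\chi_t^+),\qquad \hat\sigma^2=\En\Delta_t^2 .
\]
Let $\hat q$ be the smallest number at which the empirical distribution function of the $|\Delta_t|$ reaches $1-\alpha$.

\begin{theorem}\label{thm:ci}
Let Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:C} hold. Let $w$ be a weight such that $c=U\tp w$ satisfies $P(\|c\|\ge1/M)\to1$, and let $t$ be any deterministic sequence of dates.
\begin{enumerate}
\item[(a)] The quantity $\sigma^2=\frac14c\tp\{\var(e_t^-)+\var(e_t^+)\}c$ is bounded away from zero and infinity in probability, and $\hat\sigma^2-\sigma^2=o_P(1)$. If all weak limit points of $e_t^-$ and $e_t^+$ are Gaussian, then
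\[
w\tp(\bar\chi_t-\chi_t)/\hat\sigma\Rightarrow N(0,1).
\]
\item[(b)] Suppose only that every weak limit point $e^+$ of $e_t^+$ has the same law as $-e^+$, and that $a\tp e^+$ has no atoms for $a\neq0$. Then
\[
P\big(|w\tp(\bar\chi_t-\chi_t)|\le\hat q\big)\to1-\alpha .
\]
\end{enumerate}
\end{theorem}

The condition in (a) is the usual cross-sectional central limit theorem. Part (b) covers that case, and also any symmetric $v_t$ whose unit-norm projections have uniformly bounded densities. Examples are innovations with a bounded common random scale, or with a non-Gaussian shock spread thinly over all series. In such cases the estimated factors need not be asymptotically normal, and even the true $\Sigma$ would not determine valid critical values.

\subsection{The variance of principal components}

We next estimate $\Gamma(0)$ and $\Sigma$ in arbitrary directions, including those of the loadings. There are two cases.

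\emph{Case I: $p\ge2$ and the VAR has full rank.} Take $m=1$, so that there are at least two future replicates. With $\hat\xi_t^{[h]}=x_t-\hat\chi_t^{[h]}$, put
\[
\tilde\Gamma(0)=\En\hat\xi_t^{[1]}\hat\xi_t^{[2]\top},\qquad
\tilde\Gamma(j)=\tilde\Gamma(-j)\tp=\En\hat\xi_t^{[p]}\hat\xi_{t-j}^{[p]\top}\quad(1\le j<p).
\]

\emph{Case II: $p=1$, $\|\Lambda\|^2=O(\mu)$ and $n/\mu\to\infty$.} The sample is now long enough to exploit the orthogonality between factors and idiosyncratic components. Let $\Theta=\En\hat\theta_t\hat\theta_t\tp$ and $d_t=\hat K_1\underline{\hat v}_{t+1}$. We first correct the residuals for the measurement error in $\hat\theta_t$:
\[
\hat R=-\En\hat\xi_td_t\tp,\qquad\tilde\xi_t=\hat\xi_t+\hat R\,\Theta^{-1}\hat\theta_t .
\]
Compute $\tilde d_t$ from $\{\tilde\xi_t\}$ in the same way as $d_t$ is computed from $\{\hat\xi_t\}$, and put
\[
\tilde\Gamma(0)=\En\hat\xi_t\hat\xi_t\tp+\hat R\hat U\tp+\hat U\hat R\tp-\hat U\big(\En\tilde d_t\hat\theta_t\tp\big)\hat U\tp .
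\]

In both cases let $\tilde\Sigma=\tilde\Gamma(0)-\sum_{i,j=1}^p\hat A_i\tilde\Gamma(j-i)\hat A_j\tp$ and $\hat S=\hat U\tp\tilde\Gamma(0)\hat U$.

\begin{theorem}\label{thm:var}
Let Assumptions~\ref{a1}--\ref{a3} and \eqref{eq:C} hold. In Cases I and II we have, for all weights $w$ and $w'$,
\[
w\tp\{\tilde\Gamma(0)-\Gamma(0)\}w'=o_P(1),\qquad w\tp(\tilde\Sigma-\Sigma)w'=o_P(1).
\]
In particular, $\hat S-\hat U\tp\Gamma(0)\hat U=o_P(1)$.
\end{theorem}

Thus $\hat S$ estimates Bai's matrix in the coordinates of the estimated factors. It also follows that
\[
\tilde\sigma_h^2=w\tp\hat U\hat K_h(I_m\otimes\tilde\Sigma)\hat K_h\tp\hat U\tp w
\]
is consistent for the asymptotic variance of any single replicate $w\tp\hat\chi_t^{[h]}$. This includes the past replicate at the final date $T$, which is the one needed for forecasting.

\begin{remark}[\textit{Using the whole sample}]\label{rem:full}
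Suppose that $N=O(T)$ and that all three steps use the whole sample, so that $\hat\chi_t$ is the ordinary PCA estimate. Take weights that are deterministic or columns of $\hat U$. Then the expansions of Theorem~\ref{thm:rep} still hold in mean square over the dates, and Theorem~\ref{thm:var} still holds in Case I. Under the conditions of Theorem~\ref{thm:ci}(b), the fraction of dates at which the interval covers its target tends to $1-\alpha$ in probability.
\end{remark}

\subsection{Factor-augmented regression}

Consider $y_{t+1}=\beta\tp f_t+\varepsilon_{t+1}$ for $t\in\cT$, with $\|\beta\|\le M$. Least squares on estimated factors has a bias of order $1/\mu$, which affects inference when $\sqrt n/\mu$ does not vanish (Gon\c{c}alves and Perron, 2014). Define $\hat\beta=(\Theta-\hat S)^{-1}\En\hat\theta_ty_{t+1}$.

\begin{corollary}\label{cor:far}
In the setting of Theorem~\ref{thm:var}, let $\{f_t,\varepsilon_t\}$ be independent of $\{v_t\}$ and $\sup_t\E\varepsilon_t^2\le M$. Then
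\[
H\tp\hat\beta=(\En f_tf_t\tp)^{-1}\En f_ty_{t+1}+o_P(n^{-1/2}+\mu^{-1}).
\]
\end{corollary}

If $\sqrt n/\mu$ has a positive finite limit, $\hat\beta$ is therefore equivalent, up to rotation, to least squares on the true factors. The condition $n/\mu\to\infty$ of Case II is then automatic.

\section{Lower Bounds and Optimal Length}\label{sec:low}

In this section the $f_t$ are i.i.d.\ $N(0,I_r)$, the $v_t$ are Gaussian, and Assumptions~\ref{a1} and~\ref{a2} hold. A sequence $\Sigma'$ is \emph{admissible} if its eigenvalues are bounded away from zero and infinity. We write $P_{\Sigma'}$ for the model with innovation covariance $\Sigma'$ and all other parameters unchanged. Procedures may use the true $\Lambda$ and $A_j$ and the reference covariance $\Sigma$, which only strengthens the lower bounds.

For $p=1$, the relevant alternatives are
\begin{equation}\label{eq:SD}
\Sigma_D=\Sigma+UDU\tp-AUDU\tp A\tp,\qquad D=D\tp\in\R^{r\times r}.
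\end{equation}
They turn $S$ into $S+D$ and leave the law of the whole process $\{Q\xi_t\}$ unchanged.

\begin{theorem}\label{thm:imp}
Let $p=1$, $T=O(\mu)$ and $\delta=1/(2M^3)$. Then $\Sigma_{\delta I}$ is admissible, and every estimator $\check S$ satisfies
\[
\liminf\max_{D\in\{0,\delta I\}}P_{\Sigma_D}\big(\|\check S-(S+D)\|\ge\delta/2\big)>0 .
\]
\end{theorem}

Together with Case II for $n\asymp T$, this identifies $T/N\to\infty$ as the exact condition for an observable VAR(1) with strong factors. Theorem~\ref{thm:ci} holds on both sides of this threshold.

We now ask how short a valid interval can be. Fix a deterministic weight $w$ with $c=U\tp w$, $\|c\|\ge1/M$, and a sequence of dates $t$. An interval $\cI$ is \emph{honest} if $\liminf P_{\Sigma'}(w\tp\chi_t\in\cI)\ge1-\alpha$ for every admissible $\Sigma'$. We measure its length $|\cI|$ at the reference covariance $\Sigma$, relative to a normal interval with variance $c\tp Vc$:
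\[
\cL(\cI,V)=\sup_{B>0}\ \liminf\ \E_\Sigma\min\Big\{\frac{|\cI|}{2z\sqrt{c\tp Vc}},\,B\Big\}.
\]
A lower bound on $\cL$ is in particular a lower bound on the expected length.

A \emph{filter} is a square-summable sequence $(b_s)_{s\in\Z}$ in $\R^N$. It is \emph{unbiased for} $c\in\R^r$ if $\sum_sb_s\tp\cA(L)Ug_s=c\tp g_0$ for every finitely supported sequence $(g_s)$. For $\cS\subset\Z$, define the symmetric matrix $V(\cS)$ by
\[
c\tp V(\cS)c=\min\Big\{\sum_sb_s\tp\Sigma b_s:\ b\text{ is unbiased for }c\text{ and supported on }\cS\Big\}.
\]
The minimizer is linear in $c$, so this is a quadratic form whenever unbiased filters exist for all $c$. Put
\[
V^-=V(\{s\le0\}),\qquad V^+=V(\{s\ge1\}),\qquad V^0=V(\Z),\qquad W=V^-+V^+ .
\]
The first three are the error variances of the best past, future and two-sided estimates when all parameters are known.

\begin{theorem}\label{thm:opt}\leavevmode
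\begin{enumerate}
\item[(a)] Every honest interval satisfies $\cL(\cI,V^0)\ge1$.
\item[(b)] Let $p=1$, $T/\mu\to0$, and let Assumption~\ref{a3} hold. Every honest interval satisfies $\cL(\cI,W/4)\ge1$. At the final date $t=T$ it satisfies $\cL(\cI,W)\ge1$.
\item[(c)] Let $p=1$, $T/\mu\to0$ and $\liminf\sigma_{\min}(G_r)=0$. Along a subsequence there is a unit vector $w$ in the loading space for which every honest interval has $\E_\Sigma|\cI|\to\infty$.
\item[(d)] Let Assumption~\ref{a3} hold. Let \eqref{eq:C} hold under every admissible covariance, with $\Omega=\Sigma$ under $P_\Sigma$. Each interval below is honest and satisfies $\cL(\cI,V)\le1+C/m$, where $C$ does not depend on $m$.
\begin{center}
\begin{tabular}{lll}
\toprule
Interval $\cI$ & $V$ & Further conditions\\
\midrule
$w\tp\bar\chi_t\pm z\hat\sigma$ & $W/4$ & none\\
$w\tp\hat\chi_T^-\pm2z\hat\sigma$ & $W$ & $t=T$\\
$w\tp\hat\chi_t^{[h]}\pm z\tilde\sigma_h$, $h=-\lfloor m/2\rfloor$ & $V^0$ & Case I or II\\
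\bottomrule
\end{tabular}
\end{center}
\end{enumerate}
\end{theorem}

In the last line, $\tilde\Sigma$ is still computed with window length one in Case I. Part (d) shows that the constants in (a) and (b) are sharp in the respective regimes. Under Assumption~\ref{a4}, the diagonal working covariance of Step 1 attains them at all diagonal $\Sigma$ simultaneously, and the intervals remain valid at every other $\Sigma$.

For $p=1$ we have $V^0=\{(V^-)^{-1}+(V^+)^{-1}\}^{-1}$. This is half the harmonic mean of $V^-$ and $V^+$, while $W/4$ is half their arithmetic mean. The gap between the two means is the exact price of unrestricted correlation in a wide panel.

\begin{example}
Let $r=p=1$ and $\Sigma=I$. Put $\phi=U\tp AU$ and $\omega=\|QAU\|>0$. For diagonal $A$, these are the loading-weighted mean and standard deviation of the autoregressive coefficients. By Lemma~\ref{lem:filter}(b), $-V^-$ and $V^+$ are the endpoints of the interval on which $\Sigma_D\succ0$. Hence they are the roots of
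\[
\det\Sigma_D=1+(1-\phi^2-\omega^2)D-\omega^2D^2 .
\]
When $T/\mu\to0$, the shortest honest interval exceeds the one with known $\Sigma$ by the factor
\[
\sqrt{\frac{W}{4V^0}}=\sqrt{1+\frac{(1-\phi^2-\omega^2)^2}{4\omega^2}} .
\]
This equals $1.37$ for $(\phi,\omega)=(0.3,0.4)$, $1.49$ for $(0.5,0.3)$ and $3.83$ for $(0.5,0.1)$. It diverges as the idiosyncratic dynamics become homogeneous.
\end{example}

\section{Conclusion}\label{sec:con}

A sparse VAR for the idiosyncratic component makes it possible to measure each factor more than once, with independent errors. This gives asymptotically exact inference on the factors under an eigenvalue condition alone on the innovation covariance. The lower bounds show when the variance of PCA can be estimated and how short a valid interval can be.

The results are asymptotic and require a correctly specified VAR. We have proved the necessity of observability only for a VAR(1) in a wide panel. The optimal constant remains open for $p=1$ with $T\asymp\mu$, and for higher-order VARs that are observable but not of full rank. The intervals of Theorem~\ref{thm:ci} are valid in both situations.

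\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, B.D.O. and Deistler, M. (2008). Properties of zero-free transfer function matrices. \emph{SICE Journal of Control, Measurement, and System Integration} 1, 284--292.

Badawi, F., Lindquist, A. and Pavon, M. (1979). A stochastic realization approach to the smoothing problem. \emph{IEEE Transactions on Automatic Control} 24, 878--888.

Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74, 1133--1150.

Bickel, P.J., Ritov, Y. and Tsybakov, A.B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.

Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51, 1281--1304.

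Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{Journal of the American Statistical Association} 117, 909--924.

Faurre, P. (1976). Stochastic realization algorithms. In R.K. Mehra and D.G. Lainiotis (eds.), \emph{System Identification: Advances and Case Studies}. Academic Press.

Fraser, D. and Potter, J. (1969). The optimum linear smoother as a combination of two optimum linear filters. \emph{IEEE Transactions on Automatic Control} 14, 387--390.

Fresoli, D., Poncela, P. and Ruiz, E. (2024). Dealing with idiosyncratic cross-correlation when constructing confidence regions for PC factors. arXiv:2407.06883.

Gon\c{c}alves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. \emph{Journal of Econometrics} 182, 156--173.

Gon\c{c}alves, S. and Perron, B. (2020). Bootstrapping factor models with cross sectional dependence. \emph{Journal of Econometrics} 218, 476--495.

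Griliches, Z. and Hausman, J.A. (1986). Errors in variables in panel data. \emph{Journal of Econometrics} 31, 93--118.

Grubbs, F.E. (1948). On estimating precision of measuring instruments and product variability. \emph{Journal of the American Statistical Association} 43, 243--264.

Hautus, M.L.J. (1969). Controllability and observability conditions of linear autonomous systems. \emph{Indagationes Mathematicae} 31, 443--448.

Kim, M.S. (2022). Robust inference for diffusion-index forecasts with cross-sectionally dependent data. \emph{Journal of Business \& Economic Statistics} 40, 1153--1167.

Kong, H., Sukkarieh, S., Arnold, T.J., Chen, T. and Zheng, W.X. (2022). The noise covariances of linear Gaussian systems with unknown inputs are not uniquely identifiable using autocovariance least-squares. arXiv:2202.04963.

Krampe, J. and Margaritella, L. (2021). Factor models with sparse VAR idiosyncratic components. arXiv:2112.07149.

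Rulon, P.J. (1939). A simplified procedure for determining the reliability of a test by split-halves. \emph{Harvard Educational Review} 9, 99--103.

Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Willems, J.C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Transactions on Automatic Control} 16, 621--634.

Zhang, Y., Barigozzi, M. and Cho, H. (2026). Simultaneous inference for high-dimensional factor models. arXiv:2612.33966.
\par\endgroup

\appendix
\numberwithin{equation}{section}
\section{Proofs and additional Lemmas}

Let $\cG$ be the $\sigma$-field generated by all factors and by $\{v_t:t\le T_0\}$. For Corollary~\ref{cor:far} it also includes $\{\varepsilon_t\}$. In this appendix a weight is any $\cG$-measurable vector of norm $O_P(1)$. Assumption~\ref{a1} implies $\|B_j\|\le M\rho^j$, $\|A_j\|\le M$ and $\Sigma\preceq MI$. Hence the spectral density of $\xi_t$ has eigenvalues in $[1/C,C]$. Estimators may be defined arbitrarily on the events of vanishing probability where a required inverse or square root does not exist.

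\begin{lemma}\label{lem:basic}
Let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}
\item[(a)] For a deterministic unit vector $w$ and finitely many deterministic scalars $a_t$, the sum $\sum_ta_tw\tp\xi_t$ is sub-Gaussian with variance proxy $C\sum_ta_t^2$.
\item[(b)] For deterministic unit vectors $w,w'$ and $q\ge2$, the average of $w\tp\{\xi_t\xi_{t-h}\tp-\Gamma(h)\}w'$ over $n'$ consecutive dates has $L^q$ norm at most $C(\sqrt{q/n'}+q/n')$.
\item[(c)] Let $w,w'$ be weights and $h$ a fixed integer. Let $\delta=o_P(1)$ not depend on $t$, and let the $a_t$ be $\cG$-measurable with $\En a_t^2=O_P(1)$. Then
\[
\delta\,w\tp\xi_t\simeq0,\qquad\En a_tw\tp\xi_t=O_P(n^{-1/2}),\qquad
w\tp\{\En\xi_t\xi_{t-h}\tp-\Gamma(h)\}w'=o_P(1).
\]
In particular, $w\tp\xi_t\simeq0$ for every weight with $\|w\|=o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sum equals $\sum_su_s\tp v_s$ with $u_s=\sum_ja_{s+j}B_j\tp w$. By Minkowski's inequality, $(\sum_s\|u_s\|^2)^{1/2}\le(\sum_ta_t^2)^{1/2}\sum_j\|B_j\|$. The claim follows from the independence of the $v_s$.

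(b) Expand both moving averages. For fixed $i,j$, the variables $(w\tp B_iv_{t-i})(w'^\top B_jv_{t-h-j})$ have sub-exponential norm at most $C\rho^{i+j}$. Put $d=|h+j-i|$. If $d=0$, they are independent over $t$. Otherwise they are independent within each of the two classes of dates given by the parity of $\lfloor t/d\rfloor$. By Bernstein's inequality (Vershynin, 2018, Section~2.8), a sum of at most $n'$ independent centered variables of sub-exponential norm at most one has $L^q$ norm at most $C(\sqrt{qn'}+q)$. Summing over $i$ and $j$ gives the claim.

(c) Define $\xi_t^*$ by replacing the $v_s$, $s\le T_0$, with independent copies. The process $\xi^*$ has the law of $\xi$ and is independent of $\cG$. Moreover, $\E\sum_{t\in\cT}\|\xi_t-\xi_t^*\|^2\le CN\rho^{2\ell}\to0$. The three statements hold for $\xi^*$ by (a) and (b), applied conditionally on $\cG$. They carry over to $\xi$ by the Cauchy--Schwarz inequality.
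\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
Write the training data as $X=F\Lambda\tp+\Xi$. Let $P_F$ be the projection on the column space of $F$, and $\hat P$ the projection on the first $r$ left singular vectors of $X$. By Lemma~\ref{lem:basic}(a) and a union bound over $1/4$-nets of the two unit spheres, $\|\Xi\|=O_P(\sqrt N+\sqrt{T_0})$. The same lemma, applied conditionally on $F$, gives $\max_i\|P_F\Xi_{\cdot i}\|=O_P(\sqrt{\log N})$. By Lemma~\ref{lem:basic}(b) with $q=\log N$, all sample covariances of $\xi_t$ up to lag $p$ have error $O_P(\epsilon)$, uniformly over the entries. In particular $\max_i\|\Xi_{\cdot i}\|=O_P(\sqrt{T_0})$.

The residual matrix $\hat\Xi=(I-\hat P)X=X(I-\hat U\hat U\tp)$ satisfies $\|\hat\Xi\|\le\|\Xi\|$, since $F\Lambda\tp$ has rank at most $r$. Therefore
\[
\|(I-\hat P)F\Lambda\tp\|\le2\|\Xi\|,\qquad\|F\Lambda\tp(I-\hat U\hat U\tp)\|\le2\|\Xi\| .
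\]
With probability tending to one, the $r$th singular value of $F\Lambda\tp$ is at least $\sqrt{T_0\mu/M}$. Orthogonal projections of equal rank satisfy $\|P-P'\|=\|(I-P')P\|$. It follows that
\[
\|\hat P-P_F\|+\|\hat U\hat U\tp-UU\tp\|=O_P(\epsilon),\qquad\|(I-\hat P)F\|\le2\|\Xi\|/\sqrt\mu=O_P(\epsilon\sqrt{T_0}).
\]
Let $\Lambda_i\tp$ be the $i$th row of $\Lambda$. Then
\[
\hat\Xi_{\cdot i}-\Xi_{\cdot i}=(I-\hat P)F\Lambda_i-(\hat P-P_F)\Xi_{\cdot i}-P_F\Xi_{\cdot i}
\]
has norm $O_P(\epsilon\sqrt{T_0})$ uniformly in $i$. By the Cauchy--Schwarz inequality, the sample covariances of the residuals up to lag $p$ are within $O_P(\epsilon)$ of the population covariances of $\xi_t$ in $\|\cdot\|_{\max}$.

The rest is the standard lasso argument (Bickel et al., 2009). All bounds hold for all rows at once, with probability tending to one. Let $a$ be a row of $(A_1,\dots,A_p)$, with support $\cS$, so that $|\cS|\le pk$ and $\|a\|_1\le C\sqrt k$. Up to a constant, its objective function is $b\tp\hat\Psi b-2\hat\gamma\tp b+\lambda\|b\|_1$, where $\hat\Psi$ and $\hat\gamma$ are sample moments. The Yule--Walker equations give $\|\hat\gamma-\hat\Psi a\|_{\max}=O_P(\sqrt k\epsilon)$, which is at most $\lambda/4$. Hence the estimation error $u$ satisfies
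\[
0\le u\tp\hat\Psi u\le\tfrac32\lambda\|u_\cS\|_1-\tfrac12\lambda\|u_{\cS^c}\|_1 .
\]
This yields $\|u\|_1\le4\sqrt{pk}\|u\|$, and then $u\tp\hat\Psi u\ge\{1/C-O_P(k\epsilon)\}\|u\|^2$. Thus $\|u\|\le C\sqrt k\lambda\le\tau$.

After thresholding, the support of $\hat A_j$ lies in that of $A_j$, and $\|\hat A_j-A_j\|_{\max}\le2\tau$. All absolute row and column sums of $\hat A_j-A_j$ are at most $2k\tau$, and so is its spectral norm. Finally, $\hat\Omega_{ii}$ is a quadratic form in the sample covariances, with a coefficient vector of $\ell_1$ norm $O(\sqrt k)$. Hence $\max_i|\hat\Omega_{ii}-\Sigma_{ii}|=O_P(k\epsilon+k\tau^2)=o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Replacing $\hat U$ by $\hat UO$ with $O$ orthogonal changes neither $\hat\chi_t$, nor the replicates, nor $\tilde\Gamma(j)$. By \eqref{eq:C} we may therefore assume, here and in the proof of Theorem~\ref{thm:var}, that $\|\hat U-U\|=o_P(1)$.

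Each block row of $G_m$ belongs to at most $m_0$ windows of length $m_0$, and each $g_s$ enters at least one such window. Hence $\sigma_{\min}(G_m)\ge1/(M\sqrt{m_0})$. It follows that $\|K\|\le C$ and $\|\hat K-K\|=o_P(1)$.

Let $\Pi=I-U(\hat U\tp U)^{-1}\hat U\tp$. Then $\Pi\Lambda=0$ exactly, and $\|\Pi-Q\|=o_P(1)$. Since $x_t=U(\hat U\tp U)^{-1}\hat\theta_t+\Pi\xi_t$, the residuals of Step 2 are
\begin{equation}\label{eq:res}
\hat\xi_t=\Pi\xi_t-R\,\Theta^{-1}\hat\theta_t,\qquad R=\En\Pi\xi_t\hat\theta_t\tp .
\end{equation}
Put $\tilde f_t=H^{-1}\hat\theta_t=f_t+H^{-1}\hat U\tp\xi_t$. As $\|H^{-1}\|=O_P(\mu^{-1/2})$, Lemma~\ref{lem:basic}(c) gives $\tilde f_t\simeq f_t$. Thus $(\En\tilde f_t\tilde f_t\tp)^{-1}=O_P(1)$. The same lemma and the Cauchy--Schwarz inequality give $\En w\tp\Pi\xi_t\tilde f_t\tp=o_P(1)$. Consequently
\[
w\tp R\,\Theta^{-1}\hat\theta_t=\big(\En w\tp\Pi\xi_s\tilde f_s\tp\big)\big(\En\tilde f_s\tilde f_s\tp\big)^{-1}\tilde f_t\simeq0 .
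\]
Since also $w\tp(\Pi-Q)\xi_t\simeq0$, we obtain
\begin{equation}\label{eq:Q}
w\tp\hat\xi_t\simeq w\tp Q\xi_t=w\tp(\xi_t-U\zeta_t)\qquad\text{for every weight }w.
\end{equation}
The first assertion follows from $\hat\chi_t-\chi_t=\xi_t-\hat\xi_t$.

Each coordinate of $\hat K_h\underline{\hat v}_{t+h}$ is a sum of finitely many terms $w_j\tp\hat\xi_{t+j}$. The $w_j$ are weights, and they are within $o_P(1)$ of their versions built from $K$ and the $A_j$. By \eqref{eq:Q} and Lemma~\ref{lem:basic}(c), we may replace $\hat K_h$ by $K_h$, and $\hat v_s$ by $\cA(L)Q\xi_s=v_s-\cA(L)U\zeta_s$. Since $KG_m=I$, this gives
\begin{equation}\label{eq:d}
\hat K_h\underline{\hat v}_{t+h}\simeq K_h\big\{\underline v_{t+h}-G_m(\zeta_{t+h-p}\tp,\dots,\zeta_{t+h+m-1}\tp)\tp\big\}=e_t^{[h]}-\zeta_t .
\end{equation}
Multiply by $w\tp\hat U=w\tp U+o_P(1)$ and add the first assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ci}]
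Write $E_t=w\tp(\bar\chi_t-\chi_t)$. By Theorem~\ref{thm:rep},
\[
E_t\simeq\tfrac12c\tp(e_t^-+e_t^+),\qquad\Delta_t=\tfrac12c\tp(e_t^--e_t^+)+\varrho_t,\qquad\varrho_t\simeq0 .
\]
The variables $c$, $e_t^-$ and $e_t^+$ are independent. The sequence $(e_s^-,e_s^+)$ is stationary and $2m$-dependent, with bounded fourth moments. By tightness, it suffices to prove the limits along subsequences on which $(c,e_t^-,e_t^+)\Rightarrow(c_*,e^-,e^+)$. The three limits are independent, and $c_*\ne0$.

(a) Since $KG_m=I$ and $\|G_m\|\le C$, the singular values of $K_h$ lie in $[1/C,C]$. So do the eigenvalues of $\var(e_t^{[h]})=K_h(I_m\otimes\Sigma)K_h\tp$. By Chebyshev's inequality,
\[
\En(e_s^--e_s^+)(e_s^--e_s^+)\tp=\var(e_t^-)+\var(e_t^+)+o_P(1),
\]
which gives $\hat\sigma^2-\sigma^2=o_P(1)$. The means and variances of $e_t^\pm$ converge to those of $e^\pm$ by uniform integrability. If $e^\pm$ are Gaussian, the limit of $E_t/\hat\sigma$ is therefore standard normal conditionally on $c_*$.

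(b) Let $\nu$ be the law of $(e^-,e^+,0)$. For $a\neq0$, let $F_a$ be the distribution function of $|a\tp(e^--e^+)|/2$. It is continuous because $a\tp e^+$ has no atoms. By symmetry and independence, it is also the distribution function of $|a\tp(e^-+e^+)|/2$.

Let $\hat\nu$ be the empirical law of the triples $(e_s^-,e_s^+,\varrho_s)$. Chebyshev's inequality, applied to bounded Lipschitz test functions, shows that $\hat\nu\to\nu$ weakly in probability. Hence $(\hat\nu,c,E_t)\Rightarrow(\nu,c_*,c_*\tp(e^-+e^+)/2)$. The map
\[
(\nu',a,y)\longmapsto\nu'\big\{(u_1,u_2,u_3):|a\tp(u_1-u_2)/2+u_3|<|y|\big\}
\]
is continuous at every point $(\nu,a,y)$ with $a\ne0$, because $F_a$ is continuous. Its value at $(\hat\nu,c,E_t)$ is the fraction of dates $s$ with $|\Delta_s|<|E_t|$. This fraction therefore converges in law to $F_{c_*}(|c_*\tp(e^-+e^+)|/2)$, which is uniform on $(0,1)$. Finally, $|E_t|\le\hat q$ holds exactly when the fraction is less than $1-\alpha$.
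\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
\emph{Case I.} By Theorem~\ref{thm:rep}, $w\tp\hat\xi_t^{[h]}\simeq w\tp(\xi_t-UK_hv_{t+h})$. Since $v_t=\cA(L)\xi_t$, Lemma~\ref{lem:basic}(c) applies to the sample covariances of these expressions. In $\tilde\Gamma(0)$ the two innovations are $v_{t+1}$ and $v_{t+2}$. In $\tilde\Gamma(j)$, $1\le j<p$, they are $v_{t+p}$ and $v_{t+p-j}$. In each case they have distinct dates later than $t$, so they contribute nothing to the covariance. Hence $w\tp\{\tilde\Gamma(j)-\Gamma(j)\}w'=o_P(1)$ for $|j|<p$.

\emph{Case II.} We have $\hat\theta_t=Hf_t+\hat U\tp\xi_t$ and $\|H\|=O(\sqrt\mu)=o(\sqrt n)$. For fixed $j$, Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{eq:cross}
\En w\tp\Pi\xi_{t+j}\hat\theta_t\tp=w\tp Q\Gamma(j)U+o_P(1).
\end{equation}
In particular $w\tp R=w\tp Q\Gamma(0)U+o_P(1)$. By \eqref{eq:Q}, \eqref{eq:d} and the independence of $e_t^+$ and $\xi_t$, also $w\tp\hat R=w\tp Q\Gamma(0)U+o_P(1)$. From \eqref{eq:res},
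\[
\tilde\xi_t-\Pi\xi_t=(\hat R-R)\Theta^{-1}\hat\theta_t .
\]
Here $w\tp(\hat R-R)=o_P(1)$, $\|\Theta^{-1}\|=O_P(1/\mu)$ and $\En\|\hat\theta_t\|^2=O_P(\mu)$. So \eqref{eq:cross} remains true with $\tilde\xi_{t+j}$ in place of $\Pi\xi_{t+j}$.

Note that $Q\Gamma(j)U=\cov(Q\xi_{t+j},\zeta_t)$. Take the finite linear combination that defines $\tilde d_t$. By the equality in \eqref{eq:d},
\[
\En\tilde d_t\hat\theta_t\tp=\cov(e_t^+-\zeta_t,\zeta_t)+o_P(1)=-S+o_P(1).
\]
Evaluated between $w$ and $w'$, the four terms of $\tilde\Gamma(0)$ are thus consistent for $Q\Gamma(0)Q$, $Q\Gamma(0)UU\tp$, $UU\tp\Gamma(0)Q$ and $USU\tp$. These add up to $\Gamma(0)$.

In both cases, the statement on $\tilde\Sigma$ follows from $\Sigma=\Gamma(0)-\sum_{i,j}A_i\Gamma(j-i)A_j\tp$ and \eqref{eq:C}, since $\hat A_i\tp w$ and $\hat A_j\tp w'$ are weights.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:far}]
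We have $H\tp\hat\beta=(\En\tilde f_t\tilde f_t\tp-H^{-1}\hat SH^{-\top})^{-1}\En\tilde f_ty_{t+1}$. By Lemma~\ref{lem:basic}(c) and Theorem~\ref{thm:var}, the matrix in parentheses equals $\En f_tf_t\tp+O_P((n\mu)^{-1/2})+o_P(\mu^{-1})$. By the same lemma, $\En\tilde f_ty_{t+1}=\En f_ty_{t+1}+O_P((n\mu)^{-1/2})$. The claim follows since $\mu\to\infty$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:full}]
If $N=O(T)$, the bound on $\|\Xi\|$ above gives $\En(w\tp\xi_t)^2\le O_P(1)\|w\|^2$ for all $w$ simultaneously. Redefine a weight as a random vector within $o_P(1)$ of a linear combination, with $O_P(1)$ coefficients, of a fixed number of deterministic unit vectors. For such vectors Lemma~\ref{lem:basic}(c) holds, with $\simeq$ read in mean square, $a_t$ a coordinate of $f_t$, and $o_P(1)$ in place of $O_P(n^{-1/2})$. By \eqref{eq:C}, every weight in the proofs of Theorem~\ref{thm:rep} and of Case I is of this type, and those proofs use nothing more.

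The argument for Theorem~\ref{thm:ci}(b) then shows that the empirical distribution functions of $|\Delta_s|$ and of $|E_s|$ are both uniformly within $o_P(1)$ of the continuous function $F_c$. At $\hat q$ the first equals $1-\alpha+o_P(1)$, and hence so does the second.
\end{proof}

We turn to Section~\ref{sec:low}. A filter that is unbiased for $c$ satisfies $\|c\|^2\le C\sum_s\|b_s\|^2$, so $V(\cS)\succeq I/C$. The filter $b_{-j}=B_j\tp Uc$, $j\ge0$, is unbiased, so $V^0\preceq V^-\preceq S\preceq CI$. Under Assumption~\ref{a3}, the matrix $K_1$ with $m=m_0$ shows that $V^+\preceq CI$.

\begin{lemma}\label{lem:filter}
Let Assumptions~\ref{a1} and~\ref{a3} hold.
\begin{enumerate}
\item[(a)] If $\cS$ is $\{s\le0\}$, $\{s\ge1\}$ or $\Z$, then $V(\cS\cap[-J,J])\preceq V(\cS)+(C/J)I$ for all $J\ge2(m_0+p)$.
\item[(b)] Let $p=1$. Then $V^0=\{(V^-)^{-1}+(V^+)^{-1}\}^{-1}$, $\Sigma_{V^+}\succeq0$ and $\Sigma_{-V^-}\succeq0$. If $\Sigma_D\succ0$, replacing $\Sigma$ by $\Sigma_D$ turns $V^-$ into $V^-+D$ and $V^+$ into $V^+-D$.
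\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b$ be optimal on $\cS$ for a unit vector $c$, so that $\sum_s\|b_s\|^2\le C$. By averaging, there is an integer $a\in[p,J-m_0]$ with $\sum_{a<|s|\le a+p}\|b_s\|^2\le C/J$.

Consider the linear form $g\mapsto\sum_{s>a}b_s\tp\cA(L)Ug_s$. It does not involve $g_u$ for $u\le a-p$. For $u>a$, the coefficient of $g_u$ is the same as for the whole filter, and this is zero by unbiasedness. The remaining coefficients depend only on $b_{a+1},\dots,b_{a+p}$. The form therefore equals $\gamma\tp(g_{a+1-p}\tp,\dots,g_{a+m_0}\tp)\tp$ with $\|\gamma\|^2\le C/J$.

The filter $G_{m_0}(G_{m_0}\tp G_{m_0})^{-1}\gamma$ on the dates $a+1,\dots,a+m_0$ produces the same form, with variance at most $C/J$. Substitute it for $(b_s)_{s>a}$. Likewise, the tail $s<-a$ produces a form in $g_{-a-p},\dots,g_{-a-1}$, and is replaced by a filter on the dates $-a-m_0,\dots,-a-1$. A tail that is zero is left unchanged. The new filter is unbiased and supported on $\cS\cap[-J,J]$. Its three pieces have disjoint supports, so their variances add.

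(b) For $p=1$, unbiasedness for $c$ means
\begin{equation}\label{eq:unb}
U\tp b_s-U\tp A\tp b_{s+1}=c\,1\{s=0\}\qquad\text{for all }s .
\end{equation}
The part of $b$ on $s\le0$ is then unbiased for $c_1=U\tp b_0$, and the part on $s\ge1$ for $c-c_1$. Conversely, any two such parts can be joined. Thus
\[
c\tp V^0c=\min_{c_1}\{c_1\tp V^-c_1+(c-c_1)\tp V^+(c-c_1)\},
\]
which is the stated formula.

Fix $u\in\R^N$. Put $b_1=u$, and let $(b_{s+1})_{s\ge1}$ be the optimal future filter for $-U\tp u$. By \eqref{eq:unb}, this is a future filter for $-U\tp A\tp u$. Hence
\[
u\tp AUV^+U\tp A\tp u\le u\tp\Sigma u+u\tp UV^+U\tp u ,
\]
that is, $\Sigma_{V^+}\succeq0$. Next put $b_0=u$, and let $(b_{s-1})_{s\le0}$ be the optimal past filter for $U\tp A\tp u$. This is a past filter for $U\tp u$. Hence
\[
u\tp UV^-U\tp u\le u\tp\Sigma u+u\tp AUV^-U\tp A\tp u ,
\]
that is, $\Sigma_{-V^-}\succeq0$.

Finally, for any unbiased filter,
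\[
\sum_sb_s\tp(\Sigma_D-\Sigma)b_s=\sum_s\big\{b_s\tp UDU\tp b_s-b_{s+1}\tp AUDU\tp A\tp b_{s+1}\big\}.
\]
By \eqref{eq:unb}, only the term $s=0$ remains. It equals $c\tp Dc$ for a past filter and $-c\tp Dc$ for a future filter.
\end{proof}

\begin{lemma}\label{lem:kl}
In the setting of Section~\ref{sec:low}, let $p=1$ and let $\Sigma_D$ be admissible. Under $P_{\Sigma_D}$ we have $\var(\zeta_t)=S+D$. The Kullback--Leibler divergence between the laws of $(x_1,\dots,x_T)$ under $P_\Sigma$ and $P_{\Sigma_D}$ is at most $CT/\mu$.
\end{lemma}

\begin{proof}
By \eqref{eq:SD}, $\Gamma'=\Gamma(0)+UDU\tp$ solves $\Gamma'-A\Gamma'A\tp=\Sigma_D$. It is therefore the stationary covariance under $P_{\Sigma_D}$. Since $QA^h\Gamma'Q=QA^h\Gamma(0)Q$ for all $h\ge0$, the Gaussian process $\{Q\xi_t\}$ has the same law in both models. We can thus couple the two idiosyncratic paths $\xi$ and $\xi'$ so that $Q\xi_t=Q\xi'_t$ for $t=1,\dots,T$.

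Given these paths, $Qx_t$ is the same constant in both models. The vectors $U\tp x_t$ are independent Gaussians, with means $U\tp\xi_t$ or $U\tp\xi_t'$ and common covariance $U\tp\Lambda\Lambda\tp U\succeq\mu I$. By joint convexity, the divergence is at most $\sum_t\E\|U\tp(\xi_t-\xi_t')\|^2/(2\mu)\le CT/\mu$.
\end{proof}

\begin{lemma}\label{lem:len}
In the setting of Section~\ref{sec:low}, let $\Sigma'$ be admissible. Suppose that the total variation distance between the laws of the data under $P_\Sigma$ and $P_{\Sigma'}$ tends to zero. Let $V'$ be the matrix $V^0$ computed with $\Sigma'$. If $t=T$, it may instead be $V^-$ computed with $\Sigma'$. If $c\tp V'c\ge\kappa^2c\tp Vc$ for a constant $\kappa>0$ and all large $T$, then every honest interval satisfies $\cL(\cI,V)\ge\kappa$.
\end{lemma}

\begin{proof}
Work first under $P_{\Sigma'}$. The vectors $g_s=U\tp\chi_s$ are i.i.d.\ with covariance $\succeq\mu I$, and the target is $c\tp g_t$. Given the data, it is Gaussian with a mean $\sum_{s=1}^T\beta_s\tp x_s$ and a deterministic variance $\varsigma^2$. Put $\gamma_s=c\,1\{s=t\}-U\tp\beta_s$. Then
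\[
\mu\sum_s\|\gamma_s\|^2+\var\Big(\sum_s\beta_s\tp\xi_s\Big)\le\varsigma^2\le\var(c\tp\zeta_t)\le C .
\]
The vectors $\beta_s'=\beta_s+U\gamma_s$, set to zero outside $\{1,\dots,T\}$, satisfy $U\tp\beta_s'=c\,1\{s=t\}$. We can write $\sum_s\beta_s'^\top\xi_s=\sum_sb_s\tp v_{t+s}$ with $b_s=\sum_jB_j\tp\beta'_{t+s+j}$. This filter is unbiased for $c$, because $\sum_jB_jL^j$ inverts $\cA(L)$. It is supported on $s\le T-t$, so its variance is at least $c\tp V'c$. By Lemma~\ref{lem:basic}(a), $\sum_s\gamma_s\tp U\tp\xi_s$ has variance at most $C/\mu$. Since $c\tp V'c\ge1/C$, we obtain
\begin{equation}\label{eq:post}
\varsigma\ge\sqrt{c\tp V'c}-C\mu^{-1/2}\ge\{\kappa-o(1)\}\sqrt{c\tp Vc}.
\end{equation}

For $y\ge0$, let $\psi(y)=P(|Z|\le zy)$ with $Z\sim N(0,1)$. This function is concave and strictly increasing, and $\psi(1)=1-\alpha$. Put $Y=|\cI|/(2z\varsigma)$. The conditional coverage of $\cI$ under $P_{\Sigma'}$ is at most $\psi(Y)$, a bounded function of the data. Honesty, the total variation bound and Jensen's inequality give, for each $B>0$,
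\[
1-\alpha-o(1)\le\E_\Sigma\psi(Y)\le\psi\big(\E_\Sigma\min\{Y,B\}\big)+1-\psi(B).
\]
Letting $T\to\infty$ and then $B\to\infty$ yields $\sup_B\liminf\E_\Sigma\min\{Y,B\}\ge1$. The claim follows from \eqref{eq:post}.
\end{proof}

We use two standard inequalities for laws $P,P'$ with Kullback--Leibler divergence $\mathrm{KL}$ (Tsybakov, 2009, Chapter~2). Their total variation distance is at most $\sqrt{\mathrm{KL}/2}$, and $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$.

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
We have $I/(2M)=(1/M-\delta M^2)I\preceq\Sigma_{\delta I}\preceq(M+\delta)I$. By Lemma~\ref{lem:kl}, the divergence between the two laws of the data is bounded. Apply the second inequality to $E=\{\|\check S-S\|\ge\delta/2\}$, and note that $\|\check S-(S+\delta I)\|\ge\delta/2$ on $E^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Part (a) is Lemma~\ref{lem:len} with $\Sigma'=\Sigma$. In (b) and (c) we have $T/\mu\to0$. By Lemma~\ref{lem:kl}, we may then apply Lemma~\ref{lem:len} with any admissible $\Sigma_D$.

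(b) Fix $\eta\in(0,1)$ and take $D=(1-\eta)(V^+-V^-)/2$, which is bounded. By Lemma~\ref{lem:filter}(b),
\[
\Sigma_D=\eta\Sigma+\tfrac{1-\eta}2\big(\Sigma_{V^+}+\Sigma_{-V^-}\big)\succeq\eta\Sigma ,
\]
so $\Sigma_D$ is admissible. Under $\Sigma_D$, the past and future variances $V^-+D$ and $V^+-D$ are both $\succeq(1-\eta)W/2$. The two-sided variance is therefore $\succeq(1-\eta)W/4$, and $\cL(\cI,W/4)\ge\sqrt{1-\eta}$.

For $t=T$, take $D=(1-\eta)V^+$. Again $\Sigma_D\succeq\eta\Sigma$, and $V^-+D\succeq(1-\eta)W$. Thus $\cL(\cI,W)\ge\sqrt{1-\eta}$. Let $\eta\to0$ in both bounds.

(c) Along a subsequence there are unit vectors $(g_{-1},\dots,g_{r-1})$ with $\|Ug_s-AUg_{s-1}\|\to0$ for $0\le s<r$. Pass to a further subsequence on which $g_s\to g_s^*$ and $U\tp AU\to\Phi$. Then $g_s^*=\Phi^{s+1}g_{-1}^*$, so $g_{-1}^*\neq0$, and
\[
\|(AU-U\Phi)\Phi^jg_{-1}^*\|\to0\qquad(0\le j<r).
\]
By the Cayley--Hamilton theorem, the vectors $\Phi^jg_{-1}^*$, $0\le j<r$, span a $\Phi$-invariant subspace. Let $O$ be an orthonormal basis of it, with $\Phi O=O\Phi_0$, and put $U_0=UO$. Then $\|A^jU_0-U_0\Phi_0^j\|\to0$ for each fixed $j$, which implies $\|\Phi_0^j\|\le M\rho^j$.

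For a fixed $a>0$, take $D=a\,O\{\sum_{j\ge0}\Phi_0^j(\Phi_0^j)\tp\}O\tp$. Then $\|\Sigma_D-\Sigma-aU_0U_0\tp\|\to0$. Eventually $\Sigma_D\succeq I/(2M)+aU_0U_0\tp$, so $\Sigma_D$ is admissible. Let $w$ be the first column of $U_0$. Let $b$ be unbiased for $c=U\tp w$, with variance $\varsigma_b^2$ under $\Sigma_D$. Equation \eqref{eq:unb} at $s=0$ gives
\[
1=\|O\tp c\|\le\|U_0\tp b_0\|+M\|U_0\tp b_1\|+o(1)\|b_1\|\le\Big\{\frac{1+M}{\sqrt a}+o(1)\Big\}\varsigma_b ,
\]
where the $o(1)$ terms do not depend on $b$. Lemma~\ref{lem:len} with $V=I$ now yields $\liminf\E_\Sigma|\cI|\ge z\sqrt a/(1+M)$. Since $a$ is arbitrary and $w$ does not depend on it, the claim follows.

(d) The first interval is honest by Theorem~\ref{thm:ci}(a), and the third by Theorems~\ref{thm:rep} and~\ref{thm:var}. The second is honest because its error is asymptotically Gaussian with variance $c\tp\var(e_t^-)c\le4\sigma^2$.

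Under $P_\Sigma$ we have $\Omega=\Sigma$, and the Gauss--Markov theorem gives $\var(e_t^{[h]})=V(\{h,\dots,h+m-1\})$. By Lemma~\ref{lem:filter}(a), the variances of the past, future and central replicates exceed $V^-$, $V^+$ and $V^0$ by at most $(C/m)I$. The finitely many small $m$ are covered by enlarging $C$. The variance estimates are consistent and $c\tp Vc\ge1/C$. Hence in each case $|\cI|/(2z\sqrt{c\tp Vc})\le1+C/m+o_P(1)$, which gives the bound on $\cL$.
\end{proof}

\end{document}
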